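# Physics-informed learning with rough coefficients: How ellipticity leaves the learning rate undetermined

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic prior has been reported to speed up learning from the Sobolev rate to the parametric one, whereas with constant coefficients it is now known to remove exactly one dimension. We study the bounded measurable coefficients allowed by Scampicchio et al. (2025). In every dimension $d\ge2$ and for every $\nu\in[0,d)$, we construct a real, uniformly elliptic operator whose solutions are learned from one mixing trajectory at exactly the Sobolev rate of dimension $\nu$. The dependence on the misalignment is also sharp. The case $\nu=0$ rests on a single scalar equation that controls all top-order derivatives without boundary conditions. In general, ellipticity improves the Sobolev rate by a factor $o(1)$, and no speed of decay can be guaranteed for this factor.

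## 1 Introduction

Physics-informed learning supplements data with a differential equation that the unknown function approximately satisfies. Scampicchio et al. (2025) study this approach for a system $X_{t+1}=f_\star(X_t)+W_t$ in $\mathbb R^d$, using the estimator

$$\hat f\in\operatorname*{arg\,min}_{\|f\|_{H^s}\le1}\ \frac1T\sum_{t=0}^{T-1}|X_{t+1}-f(X_t)|^2+\lambda_T\Psi(f),\qquad \Psi(f)=\|\mathscr Df\|_{L^2}^2.\tag{1.1}$$

The operator $\mathscr D$ is elliptic of order $s$, its coefficients are only assumed bounded, and no boundary values are known. Their Theorem 5.2 reports an expected excess risk of order

$$\Psi(f_\star)^{\frac d{2s+d}}\,T^{-\frac{2s}{2s+d}}+T^{-1}.\tag{1.2}$$

Doumèche (2026) has since shown, for constant coefficients and i.i.d. data, that exact solutions are learned at the slower rate $T^{-2s/(2s+d-1)}$. Since unknown boundary values form a function of $d-1$ variables, one might expect this to be the right correction of (1.2) for all elliptic operators. We show that it fails in both directions.

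> **Theorem (Informal).** For every $\nu\in[0,d)$ there is a uniformly elliptic operator, without lower-order terms, such that under the prior $\Psi(f_\star)\le\varepsilon^2$
> $$\text{(Minimax risk)}\quad\asymp\quad \varepsilon^{\frac{2d}{2s+d}}\,T^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2s+\nu}}.$$
> The ellipticity constants do not depend on $\nu$, and (1.1) attains the rate.

Thus (1.2) is correct and unimprovable for some operators. For others with the same ellipticity constants, exact physical knowledge yields almost no gain.

Sections 2 and 3 describe the model. Section 4 constructs the operators and Section 5 gives their rates. Section 6 discusses earlier work and Section 7 concludes. Complete proofs are in the appendix.

## 2 Problem set-up

Throughout, $d\ge2$ is the state dimension and $s=2m>d$, so that $m\ge2$. Real elliptic operators in two or more variables have even order. We therefore cover every case with $d\ge2$ allowed by the condition $s\ge2d$ of Scampicchio et al. (2025).

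### 2.1 Input domain and trajectory distribution

The states $X_0,\dots,X_T$ lie in $\Omega=(-\frac12,\frac12)^d$. Fix $0<\underline\kappa\le1\le\overline\kappa$.

**Assumption 1.** Each $X_t$ has a density with values in $[\underline\kappa,\overline\kappa]$.

### 2.2 Spaces of functions

We write $\|\cdot\|_O$ for the Lebesgue $L^2(O)$ norm and omit the subscript when $O=\Omega$. The unit ball is $B$, and $\mathcal P_k$ denotes the polynomials of degree at most $k$.

The tensor of all derivatives of order $s$ is $D^su$. Tensors carry the Euclidean norm and the contraction "$:$". A measurable field $a$ of real symmetric $s$-tensors defines $\mathscr D_au=a:D^su$. The field is **$\Lambda$-elliptic** if

$$|a(x)|\le\Lambda,\qquad a(x):\xi^{\otimes s}\ge\Lambda^{-1}|\xi|^s\quad(\xi\in\mathbb R^d).$$

We denote by $\mathbf I$ the tensor with $\mathscr D_{\mathbf I}=\Delta^m$, and set $a=\mathbf I$ on any null set where a construction leaves it undefined. Operators act on vector-valued functions componentwise.

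## 3 Problem statement

**Measurement model.** We observe $X_{t+1}=f_\star(X_t)+W_t$ for $0\le t<T$. Fix $\sigma_W^2\ge1/4$.

**Assumption 2.** Given $X_0,\dots,X_t$, the noise $W_t$ is centered and $\sigma_W^2$-sub-Gaussian.

**Sample dependence.** We use the persistence condition of Scampicchio et al. (2025), which originates in Samson (2000), with some $S\ge6$.

**Assumption 3.** For all $f\in H^s(\Omega;\mathbb R^d)$ and $\xi\ge0$,

$$\log\mathbb E\, e^{-\xi\sum_{t<T}|f(X_t)|^2}\le-\xi\sum_{t<T}\mathbb E|f(X_t)|^2+\frac{\xi^2S}2\sum_{t<T}\mathbb E|f(X_t)|^4.$$

**The learning problem.** For $0\le\varepsilon\le1$, let

$$\mathcal R_T(\mathscr D,\varepsilon)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_\star\|^2.$$

The supremum runs over all systems satisfying Assumptions 1–3 with $\|f_\star\|_{H^s}\le1$ and $\|\mathscr Df_\star\|\le\varepsilon$. Unless stated otherwise, constants depend only on $d,s,\underline\kappa,\overline\kappa,\sigma_W$. Upper bounds hold after the burn-in

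$$T^{1-d/(2s)}\ge C_0S\log(2T).\tag{3.1}$$

**Contribution.** We determine which exponents $\mathcal R_T(\mathscr D,0)$ can have for elliptic $\mathscr D$, and the best guarantee that holds for all such operators.

## 4 Operator bounds

### 4.1 The idea

We modify $\Delta^m$ inside small balls, using coefficients that depend on the direction from the center. One type of ball excludes solutions, because their continuation toward the center fails to lie in $H^s$. Distributing these balls at all scales near the boundary leaves only polynomial solutions.

A second type of ball admits an additional solution that looks like a point source from outside. We use it to build a compactly supported solution. Tiling $\Omega$ with the two resulting operators then prescribes the number of free parameters at each length scale.

### 4.2 A rigid operator

In this section, $\Lambda$ and $C$ depend only on $d$ and $s$.

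**Theorem 4.1.** *Every bounded open set $O\subset\mathbb R^d$ carries a $\Lambda$-elliptic field $a$ such that*

$$\|D^su\|_O\le C\|\mathscr D_au\|_O\qquad\text{for all }u\in H^s(O).\tag{4.1}$$

*Proof (Sketch).* We build a ball with a large negative Fredholm index. After a small perturbation, the residual controls the ambient value of $D^su$ at that ball. A sampling inequality on Whitney cubes gives (4.1). See Appendices A and B.

### 4.3 Operators with prescribed solutions

**Theorem 4.2.** *There are a $\Lambda$-elliptic field $a$ on $\Omega$ and a finite-dimensional space $N\ne\{0\}$ of compactly supported $H^s$ solutions of $\mathscr D_a\phi=0$ such that*

$$\min_{\phi\in N}\|D^s(u-\phi)\|\le C\|\mathscr D_au\|\qquad\text{for all }u\in H^s(\Omega).$$

*Proof (Sketch).* An oscillating layer brings a solution to zero at the boundary of a solid torus. Finitely many source balls complete it inside, and the exterior is made rigid. See Appendix C.

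A **profile** is a sequence $r_1\ge r_2\ge\dots\ge0$ with $\sum_jr_j^d\le1$.

**Theorem 4.3.** *For every profile there are a $\Lambda$-elliptic field $a$ on $\Omega$ and disjoint cubes $Q_j$ with sides in $(r_j/2,r_j]$, one for each $r_j>0$, with the following property. If $N_j$ is the rescaled copy of $N$ in $Q_j$, then*

$$\ker\mathscr D_a=\mathcal P_{s-1}+\overline{\textstyle\bigoplus_jN_j},\qquad \operatorname{dist}_{H^s}(u,\ker\mathscr D_a)\le C\|\mathscr D_au\|\quad(u\in H^s(\Omega)).$$

The proof is in Appendix D.

## 5 Convergence rates

### 5.1 Rates that occur

**Theorem 5.1.** *Let $\mathscr D$ be the operator of Theorem 4.3. Under (3.1), uniformly over profiles and $\varepsilon\in[0,1]$,*

$$\mathcal R_T(\mathscr D,\varepsilon)\asymp\varepsilon^{\frac{2d}{2s+d}}\,T^{-\frac{2s}{2s+d}}+\min_{n\ge1}\Big\{\frac nT+r_n^{2s}\Big\}.$$

*The lower bound holds for every $T\ge1$, even among stationary Markov chains with uniform marginals.*

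**Corollary 5.2.** *For $0<\nu<d$ take a profile $r_j=c_\nu j^{-1/\nu}$ with $c_\nu>0$, and for $\nu=0$ take $r_j=0$. Under (3.1), with constants also depending on this profile,*

$$\mathcal R_T(\mathscr D,\varepsilon)\asymp\varepsilon^{\frac{2d}{2s+d}}\,T^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2s+\nu}}.$$

*The estimator (1.1) with $\lambda_T=(1+\varepsilon^2T)^{-2s/(2s+d)}$ attains this rate.*

The Sobolev exponent itself also occurs. The profile $r_j=c\,(j\log^2(j+1))^{-1/d}$ gives

$$\mathcal R_T(\mathscr D,0)\asymp(T\log^2T)^{-2s/(2s+d)}.$$

### 5.2 What ellipticity guarantees

**Theorem 5.3.** *(a) Let $\mathscr D=\sum_{|\alpha|\le s}p_\alpha\partial^\alpha$ have bounded measurable real coefficients and be elliptic at almost every point. Then $\mathcal R_T(\mathscr D,0)=o(T^{-2s/(2s+d)})$.*

*(b) For every positive sequence $\gamma_T\to0$ there is a $\Lambda$-elliptic field $a$ with*

$$\limsup_{T\to\infty}\frac{\mathcal R_T(\mathscr D_a,0)}{\gamma_T\,T^{-2s/(2s+d)}}=\infty.$$

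The results of this section are proved in Appendices E and F.

## 6 Related work and discussion

**Rates for physics-informed learning.** Doumèche et al. (2024) relate these rates to the effective dimension of a kernel. The closest work to ours is Doumèche (2026). Besides the constant-coefficient rate, it proves the lower bound on the $\varepsilon$-term for general operators with i.i.d. data, which is its only minimax result for variable coefficients. Gogolashvili (2026) gives a general spectral lower bound, with matching upper bounds when the kernel and operator share an eigenbasis. Our question is which spectra an elliptic equation can produce.

| Work | Operator | Data | Rate under alignment |
|---|---|---|---|
| Scampicchio et al. (2025) | elliptic, bounded coefficients | dependent | $T^{-1}$ (reported) |
| Doumèche (2026) | elliptic, constant coefficients | i.i.d. | $T^{-2s/(2s+d-1)}$ |
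| Gogolashvili (2026) | finite-dimensional null space assumed | i.i.d. | $T^{-1}$ |
| This paper | uniformly elliptic, bounded coefficients | dependent | $T^{-2s/(2s+\nu)}$, any $\nu\in[0,d)$ |

**On the bound (1.2).** The proof of Proposition C.4 in Scampicchio et al. (2025) deduces from ellipticity both a finite-dimensional null space and an estimate without boundary terms. Both fail for $\Delta^m$, and both hold for the operator of Theorem 4.1.

Their estimator also uses the marginal laws and the value $\Psi(f_\star)>0$. This information does not remove our lower bound under alignment. The marginals in that bound are uniform, and adding one small mean-zero non-solution to all hypotheses gives them a common, arbitrarily small, positive value of $\Psi$.

**Equations with rough coefficients.** Classical inequalities of type (4.1) require several operators, subject to a condition on the common complex zeros of their symbols (Aronszajn, 1954; Smith, 1961). To our knowledge, obtaining (4.1) from one uniformly elliptic scalar operator is new.

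Several ingredients are classical. Direction-dependent coefficients appear in Gilbarg and Serrin (1956), and their analysis through homogeneous solutions follows Kondrat'ev (1967). Ural'tseva (1967) and Dong and Kim (2014) use discontinuous coefficients to disprove Sobolev estimates. Lemma C.2 adapts the mode-switching constructions of Pliś (1961) and Miller (1974), and (C.1) is a condition of the type introduced by Cordes (1956). Theorem 5.3(a) is in the spirit of Birman and Solomyak (1972).

**Statistical tools.** We use Assouad's method (Tsybakov, 2009) and the usual truncation trade-off for ellipsoids (Donoho et al., 1990). Confining dependence to the burn-in through lower isometry follows Ziemann and Tu (2022) and Scampicchio et al. (2025).

## 7 Conclusions

Uniformly elliptic priors realize every exponent from the Sobolev one to the parametric one. A polynomial speed-up therefore requires information about the operator beyond ellipticity and boundedness. Our operators are designed to test these assumptions and are not proposed as physical models. We leave open whether the summability condition on profiles can be weakened to $r_n=o(n^{-1/d})$.

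# Technical appendix

Appendix A studies a single ball. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3. Appendix E contains the statistical lemmas, and Appendix F proves the rates.

## A Operators with one singular point

Let $\mathcal H$ be the space of $u\in H^s_{\rm loc}(\mathbb R^d)$ with $D^su\in L^2$, modulo $\mathcal P_{s-1}$, with norm $\|D^su\|_{\mathbb R^d}$. By Plancherel's theorem, $\Delta^m:\mathcal H\to L^2(\mathbb R^d)$ is an isometric isomorphism. Its inverse is denoted $\Delta^{-m}$.

### A.1 An index formula

Write $r=|x|$ and $\omega=x/r$. Consider real symbols

$$p(\omega,\xi)=\sum_{k=0}^mp_k(\omega\cdot\xi)^{s-2k}\big(|\xi|^2-(\omega\cdot\xi)^2\big)^k,\qquad p_0=1.\tag{A.1}$$

Let $\mathsf P=p(\omega,\partial)$, with coefficients placed to the left of the derivatives.

In polar coordinates, $r^s\mathsf P=\sum_jA_j(r\partial_r)^j$. Each $A_j$ is an $O(d)$-invariant differential operator on the sphere of order at most $s-j$, hence a polynomial in the spherical Laplacian. For a spherical harmonic $Y$ of degree $\ell$, it follows that

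$$\mathsf P(r^zY)=P_\ell(z)r^{z-s}Y.$$

Here $P_\ell(z)$ is a polynomial in $(z,\ell)$ of total degree $s$, with leading part $\sum_kp_kz^{s-2k}(-\ell^2)^k$.

Write $x=(x_1,x')$ and expand $(x_1^2+|x'|^2)^{z/2}$ in powers of $|x'|^2$. Applying $\partial_1^{s-2k}\Delta_{x'}^k$ at $(1,0)$ gives

$$P_0(z)=\sum_{k=0}^mp_k\prod_{j=0}^{k-1}\big[(d-1+2j)(z-2j)\big]\prod_{i=2k}^{s-1}(z-i).\tag{A.2}$$

Since $A_{s-1}$ is constant, the coefficient of $z^{s-1}$ in every $P_\ell$ is $(d-1)p_1-\binom s2$. For $\Delta^m$ we have $p_1=m$, and the corresponding polynomial is

$$R_\ell(z)=\prod_{j=0}^{m-1}(z-2j-\ell)(z-2j+\ell+d-2).$$

Put $z_0=s-d/2$. Let $Z(\cdot)$ count zeros with $\operatorname{Re}z>z_0$, with multiplicity. Let $n_\ell\ge1$ be the dimension of the spherical harmonics of degree $\ell$.

**Lemma A.1.** *Suppose $p\ge0$ and $p_1\ne m$. Let $\mathscr D^\eta$ equal $\mathsf P+\eta\Delta^m$ in $B$ and $\Delta^m$ outside. For all but countably many $\eta>0$, the operator $\mathscr D^\eta:\mathcal H\to L^2$ is Fredholm, with index the finite sum*

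$$\sum_\ell n_\ell\big[Z(P_\ell+\eta R_\ell)-Z(R_\ell)\big].$$

*Proof.* Complexify, and let $A=\mathsf P\Delta^{-m}$, which is bounded on $L^2$. The operator $\mathscr D^\eta\Delta^{-m}$ is block triangular on $L^2(B)\oplus L^2(B^c)$. Its diagonal blocks are the compression of $A+\eta$ to $L^2(B)$ and the identity. It suffices to study this compression.

Set $y=-\log r$. As $Y$ runs over an orthonormal basis of spherical harmonics, the subspaces $\{r^{-d/2}G(y)Y:G\in L^2(\mathbb R)\}$ decompose $L^2(\mathbb R^d)$ orthogonally. For $F\in C_c^\infty(\mathbb R)$,

$$\Delta^m(r^{z_0}FY)=r^{-d/2}\,R_\ell(z_0-\partial_y)F\;Y,$$

and likewise for $\mathsf P$. The functions $R_\ell(z_0-\partial_y)F$ are dense in $L^2(\mathbb R)$, by the Fourier transform. Hence $A$ preserves each subspace and acts there as the multiplier $e^{-i\tau y}\mapsto\sigma_\ell(\tau)e^{-i\tau y}$, where

$$\sigma_\ell(\tau)=P_\ell(z_0+i\tau)/R_\ell(z_0+i\tau).$$

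This function is bounded because $A$ is.

For fixed $\ell$, we have $\sigma_\ell(\tau)=1+(d-1)(p_1-m)/(i\tau)+O(\tau^{-2})$. Thus $\operatorname{Im}\sigma_\ell$ is a nonzero rational function, and $\sigma_\ell$ takes only finitely many real values. Exclude the countably many $\eta$ for which some $\sigma_\ell+\eta$ vanishes.

We use the Wiener–Hopf index theorem (Gohberg and Feldman, 1974, Chapter I). It states that a rational multiplier without zeros or poles on $\mathbb R\cup\{\infty\}$ has a Fredholm compression to $L^2(0,\infty)$, with index minus its winding number. By the argument principle, the index here is $Z(P_\ell+\eta R_\ell)-Z(R_\ell)$.

Finally, the leading parts give, uniformly in $\tau$ as $\ell\to\infty$,

$$\sigma_\ell(\tau)=\frac{\sum_kp_k\tau^{s-2k}\ell^{2k}}{(\tau^2+\ell^2)^m}+o(1).$$

For large $\ell$ we thus have $\operatorname{Re}(\sigma_\ell+\eta)\ge\eta/2$, and the compressions have inverses of norm at most $2/\eta$. Summing over the subspaces proves the lemma. ∎

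### A.2 A ball that detects top-order derivatives

Let $\mathcal Q$ be the space of homogeneous polynomials $q$ of degree $s$ with $\Delta^mq=0$.

**Lemma A.2.** *There is a uniformly elliptic field $a^\circ$, equal to $\mathbf I$ outside $B$, such that*

$$\|D^sv\|_{\mathbb R^d}+|D^sq|\le C\|\mathscr D_{a^\circ}(v+q)\|_{\mathbb R^d}\qquad(v\in\mathcal H,\ q\in\mathcal Q).$$

*Proof.* **Negative index.** Take $p=(\omega\cdot\xi)^s$. Then $\mathsf P=\partial_r^s$, and every $P_\ell$ equals $P(z)=\prod_{j=0}^{s-1}(z-j)$.

On the line $\operatorname{Re}z=(s-1)/2$, we have $(-1)^mP(z)=\prod_{j<m}|z-j|^2>0$. On the same line, $(-1)^mR_\ell(z)/((\operatorname{Im}z)^2+\ell^2)^m\to1$ uniformly as $\ell\to\infty$. So there is $\ell_1\ge s$ such that $P+\eta R_\ell$ has no zero on this line for any $\ell\ge\ell_1$ and $\eta\ge0$.

By continuity in $\eta$, exactly $m$ zeros lie to the right of the line. Since $z_0>(s-1)/2$,

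$$Z(P+\eta R_\ell)\le m=Z(R_\ell)\qquad(\ell\ge\ell_1).$$

For fixed $\ell$ and $\eta\to0$, the zeros tend to $0,\dots,s-1$. Only $\lfloor d/2\rfloor<m$ of these integers are at least $z_0$. Each fixed $\ell\ge\ell_1$ therefore contributes at most $-1$ for small $\eta$, while the terms $\ell<\ell_1$ stay bounded. The index in Lemma A.1 tends to $-\infty$.

Fix $\eta$ so that $L=\mathscr D^\eta:\mathcal H\oplus\mathcal Q\to L^2$ is Fredholm with nonpositive index. Put $K=\ker L$ and $K'=(\operatorname{ran}L)^\perp$, so that $\dim K\le\dim K'$.

**Products do not vanish.** Let $0\ne u\in K$ and $0\ne w\in K'$. If $D^su=0$ on $B$, then $\Delta^mu=0$ everywhere. This forces the $\mathcal H$ component of $u$, and then its $\mathcal Q$ component, to vanish. If $w=0$ on $B$, then $w$ is orthogonal to $\Delta^m\mathcal H=L^2$. Both cases are impossible.

On the connected set $B\setminus\{0\}$, the functions $u$ and $w$ solve elliptic equations with analytic coefficients, so they are analytic. Consequently $wD^su\not\equiv0$ on $B$.

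**Removing the kernel.** For a bounded symmetric tensor field $e$ supported in $\overline B$, let $M_e:K\to K'$ send $u$ to the orthogonal projection of $e:D^su$. Choose $e$ for which $M_e$ has maximal rank.

Suppose $M_e$ is not injective. Then there are nonzero $u\in\ker M_e$ and $w\in K'$ with $w\perp\operatorname{ran}M_e$. By the previous step, some $e'$ satisfies $\langle w,M_{e'}u\rangle\ne0$. Border a maximal nonsingular minor of $M_e$ by $u$ and $w$. The corresponding minor of $M_{e+\tau e'}$ is $c\tau+O(\tau^2)$ with $c\ne0$, contradicting maximality. So $M_e$ is injective.

Write $u=u_0+u_1\in K\oplus K^\perp$ and $F=Lu+\tau e:D^su$, with $0<\tau\le1$. The closed range of $L$ and projection onto $K'$ give, in the respective Hilbert norms,

$$\|u_1\|\le C(\|F\|+\tau\|u\|),\qquad\tau\|u_0\|\le C(\|F\|+\tau\|u_1\|).$$

Hence $\|u\|\le C\tau^{-1}\|F\|+C\tau\|u\|$. Fix $\tau$ small enough to absorb the last term and to preserve uniform ellipticity. ∎

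## B Proof of Theorem 4.1

Let $Q$ be a cube with center $x_Q$ and side $l_Q$. For $u\in H^s(Q)$, put $v=\Delta^{-m}(1_Q\Delta^mu)$ and $h=u-v$. Then

$$\Delta^mh=0\text{ in }Q,\qquad\|D^sv\|_{\mathbb R^d}=\|\Delta^mu\|_Q,\qquad\|D^sh\|_Q\le C\|D^su\|_Q.\tag{B.1}$$

Define the linear map $J_Qu=D^sh(x_Q)$. Interior estimates give $|Q||J_Qu|^2\le C\|D^su\|_Q^2$. If $\Delta^mu=0$, then $J_Qu=D^su(x_Q)$.

**One cube.** For $0<\varrho\le1/4$, set $a(x)=a^\circ((x-x_Q)/(\varrho l_Q))$. We claim that

$$\|\Delta^mu\|_Q^2+|Q||J_Qu|^2\le C\varrho^{-d}\|\mathscr D_au\|_Q^2+C\varrho^2\|D^su\|_Q^2.\tag{B.2}$$

By scaling, take $Q=\Omega$. Choose $q\in\mathcal Q$ with $D^sq=J_Qu$. The function $\mathscr D_a(v+q)$ vanishes outside $Q$ and equals $\mathscr D_au$ on $Q\setminus\varrho B$. On $\varrho B$, the two differ by at most $C|D^sh-D^sh(0)|\le C\varrho\|D^su\|_Q$. The rescaled Lemma A.2 yields

$$\|\Delta^mu\|_Q+\varrho^{d/2}|J_Qu|\le C\|\mathscr D_au\|_Q+C\varrho^{1+d/2}\|D^su\|_Q,$$

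which implies (B.2).

**Assembly.** Take a Whitney decomposition of $O$ into cubes $W$ whose concentric enlargements $W^*=\frac98W$ lie in $O$ and have bounded overlap (Stein, 1970, Chapter VI). Divide each $W$ into $n^d$ equal cubes $Q$, and define $a$ on each $Q$ as above.

Decompose $u=v+h$ on $W^*$ as in (B.1). The interior bound on $D^{s+1}h$ gives

$$\|D^sh\|_W^2\le2\sum_{Q\subset W}|Q||D^sh(x_Q)|^2+Cn^{-2}\|D^su\|_{W^*}^2.$$

Here $D^sh(x_Q)=J_Qu-J_Qv$, and $\sum_{Q\subset W}|Q||J_Qv|^2\le C\|\Delta^mu\|_{W^*}^2$. Therefore

$$\|D^su\|_W^2\le C\sum_{Q\subset W}|Q||J_Qu|^2+C\|\Delta^mu\|_{W^*}^2+Cn^{-2}\|D^su\|_{W^*}^2.$$

Summing over $W$ and using (B.2), we obtain

$$\|D^su\|_O^2\le C\varrho^{-d}\|\mathscr D_au\|_O^2+C(\varrho^2+n^{-2})\|D^su\|_O^2.$$

The constant is independent of $O$, $\varrho$ and $n$. Fix $\varrho$ small and $n$ large to absorb the last term. ∎

## C Proof of Theorem 4.2

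Let $E$ be the standard radial fundamental solution of $\Delta^m$.

### C.1 A source ball

**Lemma C.1.** *There is a uniformly elliptic field $a^\bullet$, equal to $\mathbf I$ outside $B$, such that $\mathscr D_{a^\bullet}:\mathcal H\to L^2$ is Fredholm and the following holds. For some $G\in L^2(B)$ with $\int G=1$, the function $\Phi=E*G$ satisfies $\mathscr D_{a^\bullet}\Phi=0$, and $|D^s\Phi|\ge c>0$ almost everywhere in $B$.*

*Proof.* Let $\mathsf Q$ be the fourth-order operator of type (A.1) with coefficients $(1,-3/(d-1),3)$. Its symbol is positive, since $9/(d-1)^2<12$. By (A.2),

$$(\mathsf Q+\eta\Delta^2)r^z=z(z-2)\big[(z-3)(z-4)+3(d^2-1)+\eta(z+d-2)(z+d-4)\big]r^{z-4}.$$

For $\eta=0$, the bracket has non-real roots with real part $7/2$. For small $\eta$, its roots $z_1,\bar z_1$ remain non-real, with $3<\operatorname{Re}z_1<4$.

Lemma A.1 applies to $\mathsf P=\mathsf Q\Delta^{m-2}$, for which $p_1=m-2-3/(d-1)$. Choose a small non-exceptional $\eta>0$, and let $a^\bullet$ be the field of $\mathscr D^\eta$.

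The function $v=\Delta^{m-2}E$ is a radial fundamental solution of $\Delta^2$. Define $V=v$ outside $B$ and

$$V=\alpha+\beta r^2+\operatorname{Re}(\gamma r^{z_1})\quad\text{in }B,$$

where $\alpha,\beta\in\mathbb R$ and $\gamma\in\mathbb C$ match the radial derivatives of orders $0,\dots,3$ at $r=1$. Since $\operatorname{Re}z_1>3\ge4-d/2$, we have $V\in H^4_{\rm loc}$.

Put $G=\Delta^2V=\delta_0+\Delta^2(V-v)$. As $V-v$ has compact support, $\int G=1$ and $\Delta^{m-2}\Phi=v*G=V$. It follows that $\mathscr D_{a^\bullet}\Phi=0$ and $\gamma\ne0$.

Set $\zeta=\gamma z_1(z_1-2)r^{z_1-4}$. At $(r,0)$ with $0<r<1$, the computation behind (A.2) gives

$$\Delta_{x'}^2V=(d^2-1)\operatorname{Re}\zeta,\qquad\partial_1^2\Delta_{x'}V=(d-1)\operatorname{Re}\big((z_1-3)\zeta\big).$$

Since $z_1$ is not real, these two numbers control $|\zeta|$. Since $\operatorname{Re}z_1<4$, the modulus $|\zeta|$ is bounded below on $B$. Finally, $|D^s\Phi|\ge c|D^4V|$. ∎

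### C.2 A vanishing layer

Write $x=(\rho\cos\varphi,\rho\sin\varphi,x'')$, with $x''$ absent if $d=2$. Define

$$U=\{(\rho-2)^2+|x''|^2<1\},\qquad w=\frac{1-(\rho-2)^2-|x''|^2}{2\rho},\qquad t=\frac1w.$$

Sets defined by conditions on $t$ are understood as subsets of $U$. We seek functions satisfying

$$|\Delta^m\psi|\le\tfrac12|D^s\psi|.\tag{C.1}$$

**Lemma C.2.** *There are $\psi\in C^\infty(\mathbb R^d)$, vanishing outside $U$, and an integer $k_0$ such that (C.1) holds and $D^s\psi\ne0$ on $\{t\ge k_0\}$. Moreover, $\Sigma=\{t=k_0\}$ is a compact analytic hypersurface near which $\psi$ is analytic.*

*Proof.* Choose $\chi\in C_c^\infty((-\frac34,\frac34);[0,1])$ equal to one on $[-\frac12,\frac12]$. For $0<\delta\le1/4$, set on $U$

$$\psi=\operatorname{Re}\sum_{k\ge1}\chi(t-k)e^{\Theta_k},\qquad\Theta_k=-t^3/3-\delta t^2(t-k)^2+ik^4\varphi.$$

The factor $e^{-t^3/3}$ makes the extension by zero smooth.

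We have $\nabla w\perp\nabla\varphi$, and $|\nabla w|=1/\rho=|\nabla\varphi|$ on $\partial U$. Near $\partial U$, the vectors $e=\nabla w/|\nabla w|$ and $e'=\rho\nabla\varphi$ are thus orthonormal. Uniformly for $|t-k|\le1$, as $t\to\infty$,

$$\nabla\Theta_k=\frac{t^4}\rho\big(\zeta_k+o(1)\big),\qquad\zeta_k=b_ke+ie',\qquad b_k=1+2\delta(t-k).$$

From $D^jt=O(t^{j+1})$ we get $D^j[\chi(t-k)]=O(t^{2j})$, and $D^j\Theta_k=O(t^{2j+2})=o(t^{4j})$ for $j\ge2$.

For $t\in[k,k+1]$, only the terms $k$ and $k+1$ contribute. The larger of their exponential moduli, denoted $M$, belongs to an index nearest to $t$, whose cutoff equals one. Hence

$$D^s\psi=M(t^4/\rho)^s\big(A+o(1)\big),\qquad A=\operatorname{Re}\big(c_0\zeta_k^{\otimes s}+c_1\zeta_{k+1}^{\otimes s}\big),\qquad\max(|c_0|,|c_1|)=1.$$

Since $\mathbf I:\zeta_k^{\otimes s}=(b_k^2-1)^m$, we have $|\mathbf I:A|\le C\delta^m$.

To bound $A$ from below, contract it bilinearly with

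$$(e+ib_{k+1}e')\otimes(e-ib_ke')\otimes(e-ib_{k+1}e')\otimes(e')^{\otimes(s-3)}.$$

This annihilates the powers of $\zeta_{k+1}$, $\bar\zeta_k$ and $\bar\zeta_{k+1}$. The remaining term has modulus $|c_0|(b_k-b_{k+1})b_k(b_k+b_{k+1})\ge\delta|c_0|$. Exchanging the indices treats $c_1$, so $|A|\ge c\delta$.

Because $m\ge2$, we can fix $\delta$ with $C\delta^m\le c\delta/4$. All claims then hold for large $k_0$, as only one term is active for $|t-k_0|<1/4$, with cutoff one. ∎

### C.3 Completing the solution

By the Cauchy–Kovalevskaya theorem, there is an analytic $h$ near $\Sigma$ with $\Delta^mh=0$ whose derivatives of order below $s$ agree with those of $\psi$ on $\Sigma$. With $\mathbf n$ the unit normal, $D^s(\psi-h)=(\Delta^m\psi)\mathbf n^{\otimes s}$ on $\Sigma$. So $D^sh\ne0$ there by (C.1).

Choose $t_1<t_2<t_3<t_4<k_0$ so that $h$ is defined and $D^sh\ne0$ on $\{t_1\le t\le k_0\}$. Let $\chi_1(t)$ be a smooth cutoff equal to zero for $t\le t_1$ and one for $t\ge t_2$. Define $\psi_1=\chi_1h$ on $\{t<k_0\}$ and $\psi_1=\psi$ elsewhere. Then $\psi_1\in H^s$, and $g=1_{\{t<k_0\}}\Delta^m\psi_1$ is smooth and supported in $\{t\le t_2\}$.

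We replace $g$ by source balls, as in the proof of Runge's theorem. Let $\chi_2\in C_c^\infty(\{t<t_4\})$ equal one on $\{t\le t_3\}$, and put

$$g_\varrho=\sum_ic_i\varrho^{-d}G\Big(\frac{\cdot-x_i}\varrho\Big),\qquad\phi=\psi_1+\chi_2\,\big(E*(g_\varrho-g)\big).$$

Here $\sum_ic_i\delta_{x_i}$ is a finite Riemann sum for $g$, with distinct $x_i\in\{t\le t_2\}$ and $c_i\ne0$.

Let $K=\{t_3\le t\le t_4\}$. The map $y\mapsto E(\cdot-y)\in C^s(K)$ is continuous on $\{t<t_3\}$. We can therefore fix the Riemann sum so that, for all small $\varrho$, the function $\phi$ is close enough to $h$ in $C^s(K)$ to satisfy (C.1) on $K$.

On $\{t<t_3\}$ we have $\Delta^m\phi=g_\varrho$. Thus $\phi$ satisfies (C.1) almost everywhere outside the balls $B_i=x_i+\varrho B$. Take $\varrho$ small enough that the doubled balls are disjoint and lie in $\{t<t_3\}$. In $B_i$, as $\varrho\to0$,

$$D^s\phi=c_i\varrho^{-d}(D^s\Phi)\Big(\frac{x-x_i}\varrho\Big)+O(1).\tag{C.2}$$

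Let $a^0$ be the rescaled field $a^\bullet$ in each $B_i$ and $\mathbf I$ elsewhere. Define

$$a=a^0-\frac{a^0:D^s\phi}{|D^s\phi|^2}D^s\phi,$$

with $a=a^0$ where $D^s\phi=0$. Outside the balls, $|a-\mathbf I|\le1/2$. Inside them, $|a-a^0|=O(\varrho^d)$ by (C.2) and Lemma C.1. For small $\varrho$, the field $a$ is uniformly elliptic. Moreover, $\mathscr D_a\phi=0$, and $\phi\ne0$ is supported in $\overline U\subset4B$.

### C.4 The estimate

Choose smooth cutoffs $\theta_i$ equal to one on $B_i$ and supported in the doubled balls. Put $\theta_0=1-\sum_i\theta_i$.

On each doubled ball, $a=\mathbf I$ outside $B_i$. There $\mathscr D_a$ agrees, after rescaling, with an $O(\varrho^d)$ perturbation of $\mathscr D_{a^\bullet}$. Fix $\varrho$ so small that these perturbations are Fredholm on $\mathcal H$.

Suppose $u_n\rightharpoonup0$ in $H_0^s(4B)$ and $\mathscr D_au_n\to0$ in $L^2$. Rellich's theorem gives $\mathscr D_a(\theta_iu_n)\to0$ for every $i$. For $i\ge1$, the Fredholm property implies $D^s(\theta_iu_n)\to0$. For $i=0$, the isometry of $\Delta^m$ and the bound $|a-\mathbf I|\le1/2$ give

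$$\|D^s(\theta_0u_n)\|_{\mathbb R^d}\le2\|\mathscr D_a(\theta_0u_n)\|_{\mathbb R^d}.$$

Hence $u_n\to0$ strongly. By weak compactness, the kernel $N$ of $\mathscr D_a$ in $H_0^s(4B)$ is finite-dimensional, and $\mathscr D_a$ is bounded below on its orthogonal complement. Also $\phi\in N$.

Now let $Q=(-5,5)^d$, and redefine $a$ on $O=Q\setminus\overline{4B}$ using Theorem 4.1. Let $u\in H^s(Q)$. Since $O$ is connected and Lipschitz, Poincaré's inequality and Sobolev extension give $\tilde u\in H^s(Q)$, equal to $u$ on $O$, with

$$\|D^s\tilde u\|_Q\le C\|D^su\|_O\le C\|\mathscr D_au\|_Q.$$

Then $u-\tilde u\in H_0^s(4B)$ has residual at most $C\|\mathscr D_au\|_Q$, so its distance from $N$ has the same bound up to a constant. Rescaling $Q$ to $\Omega$ proves the theorem. ∎

## D Proof of Theorem 4.3

For $r_j>0$, let $l_j\in(r_j/2,r_j]$ be a power of two. Number the $2^d$ children of each dyadic subcube of $\Omega$. This identifies dyadic cubes with $2^d$-adic subintervals of $[0,1]$, preserving measure and inclusion.

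Lay intervals of lengths $l_j^d$ end to end from zero. They fit in $[0,1]$, and each is $2^d$-adic because the lengths are nonincreasing. The remaining interval is, up to a null set, a countable disjoint union of such intervals. Thus $\Omega$ is tiled almost everywhere by cubes $Q_j$ of side $l_j$ and further dyadic cubes.

Use a rescaled field from Theorem 4.2 on each $Q_j$, and one from Theorem 4.1 on every other cube. Summing the scale-invariant estimates gives $\phi_j\in N_j$ with

$$\Big\|D^su-\sum_jD^s\phi_j\Big\|\le C\|\mathscr D_au\|.$$

The supports are disjoint, so $\sum_j\phi_j$ converges in $H_0^s(\Omega)$. Poincaré's inequality gives $q\in\mathcal P_{s-1}$ with

$$u=q+\sum_j\phi_j+v,\qquad\|v\|_{H^s}\le C\|\mathscr D_au\|,\qquad\sum_j\|D^s\phi_j\|^2\le C\|u\|_{H^s}^2.\tag{D.1}$$

Both assertions follow. ∎

**A consequence for approximation.** For $n,k\ge1$ there is a space $V_{n,k}\subset H^s$ of dimension at most $C(n+k)$ in which every $u\in H^s$ has an approximant $u_0$ with

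$$\|u_0\|_{H^s}\le C\|u\|_{H^s},\qquad\|u-u_0\|\le C\big(r_n^s\|u\|_{H^s}+k^{-s/d}\|\mathscr D_au\|\big).\tag{D.2}$$

Indeed, keep $q$ and the terms $j<n$ in (D.1). The omitted terms satisfy $\|\phi_j\|\le Cr_j^s\|D^s\phi_j\|$. Extend $v$ to a larger torus and keep its Fourier modes of frequency at most $k^{1/d}$.

## E Statistical lemmas

### E.1 A lower bound for trajectories

**Lemma E.1.** *Let $V\subset H^s(\Omega)$ have dimension $n+1\ge2$. Suppose every $u\in V$ with $\|u\|\le b$ satisfies $\|u\|_{H^s}\le1$ and $\|\mathscr Du\|\le\varepsilon$. Then $\mathcal R_T(\mathscr D,\varepsilon)\ge c\min(b^2,n/T)$.*

*Proof.* **The chains.** Suppose $\int u=0$ and $|u|\le1/12$. Start with $X_0$ uniform and use the transition density

$$k_u(x,y)=1+12u(x)y_1\in[\tfrac12,\tfrac32].$$

The uniform law is invariant, and the conditional mean is $f_\star=(u,0,\dots,0)$. The coordinates of $X_{t+1}$ are conditionally independent and range over unit intervals. Assumptions 1 and 2 follow, the latter by Hoeffding's lemma.

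For Assumption 3, put $z=\xi|f|^2$ and $\bar z=\int z$. Let $\pi_t$ be the law of $X_t$ after reweighting by $\exp(-\sum_{i<t}z(X_i))$. Its density is $1+12m_ty_1$, where $m_0=0$ and $m_{t+1}=\pi_t(ue^{-z})/\pi_t(e^{-z})$. In particular $|m_t|\le1/12$, and

$$|m_{t+1}-\pi_t(u)|\le\tfrac16\pi_t(1-e^{-z})\le\bar z/4,\qquad|\pi_t(u)|\le|m_t|/4.$$

By induction, $|m_t|\le\bar z/3$. Therefore

$$\log\pi_t(e^{-z})\le-\pi_t(z)+\tfrac12\pi_t(z^2)\le-\bar z+2\bar z^2+\tfrac34\int z^2\le-\bar z+3\int z^2.$$

Summing over $t<T$ proves Assumption 3 with $S=6$.

**Testing.** Choose $L^2$-orthonormal mean-zero functions $e_1,\dots,e_n\in V$. For $\tau\in\{\pm1\}^n$, put

$$u_\tau=\alpha\sum_j\tau_je_j,\qquad\alpha^2=c_0\min(b^2/n,1/T).$$

For small $c_0$, these functions satisfy the prior, and $|u_\tau|\le1/12$ by Sobolev embedding.

We have $\chi^2(k_u(x,\cdot),k_v(x,\cdot))\le24|u(x)-v(x)|^2$. Trajectories for neighboring sign vectors thus have Kullback–Leibler divergence at most $96T\alpha^2\le1/2$, and total variation distance at most $1/2$.

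Under a uniform prior on $\tau$, every estimator of $\tau_j$ errs with probability at least $1/4$. Applying this to the signs of $\langle\hat f_1,e_j\rangle$ gives risk at least $n\alpha^2/4$. ∎

### E.2 Lower isometry

Write $\|g\|_T^2=T^{-1}\sum_{t<T}|g(X_t)|^2$.

**Lemma E.2.** *Under (3.1), with probability at least $1-1/T$, every $g\in H^s$ satisfies*

$$\|g\|^2\le C\|g\|_T^2+CT^{-1}\|g\|_{H^s}^2.$$

*Proof.* It suffices to treat scalar $g$. Divide $\Omega$ into cubes $Q$ of side $h=1/\lceil T^{1/(2s)}\rceil$, and each $Q$ into $J^d$ equal subcubes. Choose $J=J(d,s)$ so that every $q\in\mathcal P_{s-1}$ satisfies $|q|\ge\frac12\sup_Q|q|$ on some subcube of $Q$.

In each subcube take a smooth bump $0\le\beta\le1$ with $M=\sum_t\mathbb E\beta^2(X_t)\ge cTh^d$. Assumption 3 with $\xi=1/(2S)$ gives

$$\mathbb P\Big(\sum_t\beta^2(X_t)\le M/2\Big)\le e^{-M/(8S)}.$$

By a union bound and (3.1), with probability at least $1-1/T$ every subcube receives at least $cTh^d$ visits.

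On $Q$, write $g=q+e$ with $q\in\mathcal P_{s-1}$ and $\sup_Q|e|\le Ch^{s-d/2}\|D^sg\|_Q$. On the subcube selected by $q$, we have $\sup_Q|g|\le2|g(x)|+3\sup_Q|e|$. Square this, average over the visits, multiply by $h^d$, and sum over $Q$. ∎

### E.3 An oracle inequality

Let $V\subset H^s(\Omega;\mathbb R^d)$ be a closed subspace, $\lambda\ge0$ and $\mu\ge1/T$. Equip $V$ with the norm

$$\|g\|_*^2=\|g\|^2+\lambda\|\mathscr Dg\|^2+\mu\|g\|_{H^s}^2.$$

For a basis $(e_i)$ orthonormal in this norm, put $\mathcal N=\sum_i\|e_i\|^2\le\dim V$.

**Lemma E.3.** *Let $\hat f$ minimize the objective (1.1), with parameter $\lambda$, over $V\cap\{\|f\|_{H^s}\le R\}$. Under (3.1), every $f_0$ in this set satisfies*

$$\mathbb E\|\hat f-f_\star\|^2\le C_R\big(\|f_0-f_\star\|^2+\lambda\|\mathscr Df_0\|^2+\mu+\mathcal N/T\big).$$

*Proof.* Let $Z$ be the dual norm of $g\mapsto T^{-1}\sum_t\langle W_t,g(X_t)\rangle$ on $(V,\|\cdot\|_*)$. Expanding in $(e_i)$ and using martingale orthogonality gives $\mathbb EZ^2\le\sigma_W^2\overline\kappa\,\mathcal N/T$.

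For $g=\hat f-f_0$, optimality and Young's inequality imply

$$\tfrac12\|g\|_T^2+\tfrac\lambda2\|\mathscr Dg\|^2\le2Z\|g\|_*+2\|f_0-f_\star\|_T^2+2\lambda\|\mathscr Df_0\|^2.$$

On the event of Lemma E.2, a further use of Young's inequality gives

$$\|g\|_*^2\le C_R\big(Z^2+\|f_0-f_\star\|_T^2+\lambda\|\mathscr Df_0\|^2+\mu\big).$$

Take expectations and use Assumption 1. The complementary event contributes at most $4R^2/T$ to $\mathbb E\|g\|^2$. ∎

## F Proofs of the convergence rates

### F.1 Proof of Theorem 5.1

Put $k=\max\{1,\lceil(\varepsilon^2T)^{d/(2s+d)}\rceil\}$.

**Upper bound.** Apply Lemma E.3 to $V=(V_{n,k})^d$, with $\lambda=0$, $\mu=1/T$, and the radius and approximant given by (D.2). The risk is at most

$$C\big(r_n^{2s}+\varepsilon^2k^{-2s/d}+(n+k)/T\big).$$

Minimizing over $n$ gives the claim.

**Lower bound.** We apply Lemma E.1 to three spaces.

1. The span of $1$ and $x_1$ gives $c/T$.
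2. The first $k+1$ real trigonometric modes span a space with $\|u\|_{H^s}\le Ck^{s/d}\|u\|$. This gives $c\min(\varepsilon^2k^{-2s/d},k/T)$. If $\varepsilon^2T\ge1$, this has the order of the $\varepsilon$-term. Otherwise that term is at most $1/T$.
3. If $r_n>0$, take the span of $1$ and nonzero $\phi_j\in N_j$ for $j\le n$. Equivalence of norms on $\mathcal P_0+N$, followed by scaling, gives $\|D^su\|\le Cr_n^{-s}\|u\|$ on this space. As $\|u\|_{H^s}\le C(\|u\|+\|D^su\|)$, we obtain $c\min(r_n^{2s},n/T)$.

Let $n_0$ be the least $n$ with $r_n^{2s}\le n/T$. The minimum in the theorem is at most $2n_0/T$. It is matched by the first bound if $n_0=1$, and by the third with $n=n_0-1$ otherwise. ∎

### F.2 Proof of Corollary 5.2

The rate follows by minimizing over $n$. For the estimator, use Lemma E.3 with $V=H^s$, $R=1$, $f_0=f_\star$ and $\mu=T^{-2s/(2s+\nu)}$.

The squared singular values of the embedding $(V,\|\cdot\|_*)\to L^2$ are at most one. By (D.2) with $k=n$, those of index greater than $Cn$ are at most $C(r_n^{2s}/\mu+n^{-2s/d}/\lambda_T)$. Summing gives

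$$\mathcal N\le C\big(\mu^{-\nu/(2s)}+\lambda_T^{-d/(2s)}\big).$$

Finally, $\mu^{-\nu/(2s)}/T=\mu$ and $\lambda_T\varepsilon^2\le\lambda_T^{-d/(2s)}/T=(1+\varepsilon^2T)^{d/(2s+d)}/T$. ∎

### F.3 Proof of Theorem 5.3

**Part (a).** Fix $\gamma>0$ and an odd integer $M\ge3$. Divide $\Omega$ into cubes of side $h=1/n$. Call $Q$ *good* if its concentric enlargement $MQ$ lies in $\Omega$ and

$$\operatorname{dist}_{L^2(Q)}(u,\mathcal P_s)^2\le\gamma M^{-d}h^{2s}\|u\|_{H^s(MQ)}^2\qquad\text{for all }u\in\ker\mathscr D.\tag{F.1}$$

Let $x_0$ be a Lebesgue point of all coefficients at which $\mathscr D$ is elliptic, lying on no grid boundary. We claim that, for all sufficiently large $M$, its cube is good for all large $n$.

Suppose (F.1) fails along a subsequence, for functions $u_n$ with $\|u_n\|_{H^s(MQ)}=1$. After subtracting elements of $\mathcal P_{s-1}$, the functions $h^{d/2-s}u_n(x_Q+hy)$ are bounded in $H^s(M\Omega)$. A subsequence converges weakly there, and strongly in $L^2$, to some $v$ with

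$$\|D^sv\|_{M\Omega}\le C,\qquad\operatorname{dist}_{L^2(\Omega)}(v,\mathcal P_s)^2\ge\gamma M^{-d}.$$

For $|\alpha|<s$, the functions $h^{d/2}(\partial^\alpha u_n)(x_Q+hy)$ are bounded in $L^2$ and have gradients of norm $O(h)$. Along a further subsequence they converge to constants. The rescaled coefficients converge in $L^2$ to their values at $x_0$. Hence $\sum_{|\alpha|=s}p_\alpha(x_0)\partial^\alpha v$ is constant.

The entries of $D^sv$ therefore solve a homogeneous constant-coefficient elliptic equation. Interior estimates give $\sup_\Omega|D^{s+1}v|^2\le C(x_0)M^{-d-2}$. For large $M$, Taylor's theorem contradicts the distance bound, proving the claim.

By Fatou's lemma, the limit superior in $n$ of the fraction of bad cubes tends to zero as $M\to\infty$. Choose an integer $k$ with $k^{-2s}\le\gamma$, and then $M$ so that this fraction is eventually below $k^{-d}$.

Subdivide each bad cube into $k^d$ cubes. The resulting partition has at most $2n^d$ cubes. Piecewise polynomials of degree $s$ approximate the unit ball of $\ker\mathscr D$ with squared error at most $C\gamma n^{-2s}$. This follows from (F.1) on good cubes, whose enlargements overlap at most $M^d$ times, and from Poincaré's inequality on the others.

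Since $\gamma$ is arbitrary, the singular values $\mathsf s_j$ of the embedding $\ker\mathscr D\to L^2$ are $o(j^{-s/d})$. Apply Lemma E.3 with $\lambda=0$ and $\mu=1/T$ to the span of the first $j$ singular vectors in each component. Taking $f_0$ to be the $H^s$ projection of $f_\star$ gives

$$\mathcal R_T(\mathscr D,0)\le C\min_{j\ge1}\big(j/T+\mathsf s_{j+1}^2\big)=o\big(T^{-2s/(2s+d)}\big).$$

**Part (b).** Choose increasing integers $T_i$ with $\gamma_{T_i}\le2^{-2si/d}/i$, and put $n_i=\lceil T_i^{d/(2s+d)}\rceil$. Form a profile whose $i$-th block consists of $n_i$ entries equal to $(2^{-i}/n_i)^{1/d}$, for $i\ge1$. By Theorem 5.1,

$$\mathcal R_{T_i}(\mathscr D_a,0)\ge c\min\big(n_i/T_i,\ r_{n_i}^{2s}\big)\ge c\,2^{-2si/d}\,T_i^{-2s/(2s+d)}\ge c\,i\,\gamma_{T_i}T_i^{-2s/(2s+d)}.$$

Letting $i\to\infty$ proves the claim. ∎
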